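# Beyond first-order hedges: Hardness of Exact Probabilities of Identification in Two Random Models

Claude

*Autonomous unpublished manuscript*

## Abstract

A probability of identification measures how often a strategy identifies the effect of a treatment $X$ on an outcome $Y$ in a random causal diagram. For an Erdős–Rényi model, Plečko, Bradač, Bucić and Bareinboim computed it in polynomial time for the back-door criterion, and for two tests that bound complete identification from below and above. They left the probability $P(\mathrm{ID})$ of complete identification uncomputed. We give two models with Erdős–Rényi confounding $G(n,q)$ in which their three probabilities take polynomial time, while $P(\mathrm{ID})$ is hard.

In the first model, directed edges appear independently with probability $p$, conditioned on acyclicity. Computing $P(\mathrm{ID})$ from $n,p,q$ is $\#\mathrm P_1$-hard. Equivalently, counting identifiable diagrams by their numbers of vertices, directed edges and bidirected edges is $\#\mathrm P_1$-complete. In the second model, the directed graph is the input. Computing $P(\mathrm{ID})$ is then $\#\mathrm P$-hard for every fixed rational $q\in(0,1)$, even if all variables other than $X,Y$ are parents or grandparents of $X$.

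These results concern exact values. They do not settle the Erdős–Rényi model with a fixed vertex order, or the first model at any single value of $p$.

## 1. Introduction

Whether a causal effect can be recovered from observational data is a property of the causal diagram, and it can be decided in polynomial time (Tian and Pearl, 2002; Shpitser and Pearl, 2006). Applications mostly use the weaker back-door criterion. Plečko et al. (2025) proposed to measure the resulting loss by sampling a diagram and comparing the success probabilities of different strategies.

They computed three such probabilities exactly: $P(\mathrm{BD})$ for the back-door criterion, $P(\mathrm{Joint})$ for the criterion of Tian and Pearl, and $P(\mathrm{1OH})$ for the absence of a first-order hedge. These satisfy
$$P(\mathrm{BD})\le P(\mathrm{Joint})\le P(\mathrm{ID})\le P(\mathrm{1OH}).$$
The one entry without a formula in their Table 1 is $P(\mathrm{ID})$, which is also the denominator of their coverage ratios. One might hope to reach it with a larger dynamic program, or by passing to hedges of higher order. We prove lower bounds against both approaches.

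Throughout, $X$ and $Y$ are singletons, and each bidirected edge is present independently with probability $q$. For the directed part, let $\mathrm{AG}(n,p)$ be the distribution obtained by including each ordered pair independently with probability $p$ and conditioning on acyclicity. At $p=1/2$ this is the uniform DAG model, which Plečko et al. study by simulation. We prove the following.

(i) $P(\mathrm{BD})$, $P(\mathrm{Joint})$ and $P(\mathrm{1OH})$ take polynomial time for $\mathrm{AG}(n,p)$, as they do for a given DAG (Thm. 1).

(ii) For $\mathrm{AG}(n,p)$, computing $P(\mathrm{ID})$ from $n,p,q$ is $\#\mathrm P_1$-hard (Thm. 2). A polynomial-time algorithm would imply $\mathrm E=\mathrm{NE}$.

(iii) For a given DAG and any fixed rational $q\in(0,1)$, computing $P(\mathrm{ID})$ is $\#\mathrm P$-hard (Thm. 3). In this setting, hardness appears as soon as all hedges through parents and grandparents of $X$ are taken into account (Cor. 2).

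| Strategy | $\mathrm{AG}(n,p)+G(n,q)$, input $n,p,q$ | Given DAG $+\,G(n,q)$, fixed $q$ |
|---|---|---|
| Back-door | polynomial | polynomial |
| Joint (lower bound) | polynomial | polynomial |
| Complete | $\#\mathrm P_1$-hard | $\#\mathrm P$-hard |
| First-order hedge (upper bound) | polynomial | polynomial |

Hardness has been studied before for diagrams with uncertain edges. Akbari et al. (2023) give each edge its own probability, and show that finding the most probable identifiable subgraph is NP-hard. With that freedom, $\#\mathrm P$-hardness of $P(\mathrm{ID})$ follows at once from two-terminal network reliability (Valiant, 1979). However, so does hardness of $P(\mathrm{BD})$, and the strategies are not separated. In our models all pairs are equally likely to be confounded, and in (ii) the input contains no graph at all.

Problems whose input is only a size are studied in first-order model counting. There, Beame et al. (2015), Kuang et al. (2025) and Kuželka (2026) obtain $\#\mathrm P_1$-hardness for sentences constructed for the purpose. Here the property is given in advance. We use a tiling problem of Kuang et al., and credit other techniques where they appear.

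We also note the limits of the results. The dynamic programs of Plečko et al. are for the model $\overrightarrow G(n,p)$, in which edges follow a fixed vertex order. That distribution differs from $\mathrm{AG}(n,p)$. Thm. 3 shows that its conditional probability of identification, given the DAG, is hard, but we do not prove hardness of the average. Estimation by sampling is unaffected.

### 1.1 Organization of the Manuscript

Sec. 2 collects the known results that we use. Sec. 3 treats $\mathrm{AG}(n,p)$, and Sec. 4 treats a given DAG. Sec. 5 discusses what remains open.

## 2. Prior Art

A *diagram* consists of a DAG and a set of bidirected edges on the same labelled vertices, two of which are $X$ and $Y$. Vertices joined by a bidirected edge are *siblings*. A vertex set is *connected* if the bidirected graph it induces is connected. Every vertex counts as its own ancestor and descendant.

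Let $D$ be the set of vertices with a directed path to $Y$ that avoids $X$, so that $Y\in D$ and $X\notin D$. We call a diagram *identifiable* if $P(Y\mid do(X))$ is identifiable in it.

### 2.1 Complete Identification

**Proposition 1 (Hedge Criterion (Shpitser and Pearl, 2006))** *A diagram is non-identifiable if and only if it has a hedge, that is, connected sets $F_0\subset F_1$ such that $F_0\subseteq D$, $X\in F_1$, and every vertex of $F_1$ has a directed path to $F_0$ inside $F_1$.* □

The criterion is usually stated for two C-forests. Their vertex sets satisfy the conditions above. Conversely, given $F_0,F_1$, make every vertex of $F_0$ a root, and keep one edge leading towards $F_0$ at each other vertex of $F_1$.

**Example 1 (A Switch)** Take the edges $u'\to u\to t\to X\to s\to Y$, $z\to t$ and $u'\leftrightarrow t\leftrightarrow X$. Add the bidirected path $s\leftrightarrow z\leftrightarrow u'$. This connects $X$ to its child $s$, but creates no hedge: a hedge containing $u'$ must contain $u$, which has no sibling. Adding $s\leftrightarrow u$ as well creates a hedge with $F_0=\{s\}$. □

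### 2.2 Three Simpler Strategies

**Proposition 2 (Plečko et al., 2025, Thm. 1 and proofs of Thms. 2 and 4)** *The three strategies are characterized as follows.*

1. *BD, which includes the case $X\notin\mathrm{an}(Y)$, succeeds if and only if no bidirected path inside $\mathrm{an}(Y)$ joins $X$ to a proper descendant of $X$.*
2. *Joint succeeds if and only if no bidirected path inside $\mathrm{an}(Y)$ joins $X$ to a child of $X$.*
3. *Let $K$ be the bidirected component of $X$ in $\{X\}\cup(\mathrm{pa}(X)\setminus D)$. Then 1OH succeeds if and only if no bidirected path inside $K\cup D$ joins $K$ to a child of $X$.* □

### 2.3 Counting Problems

The class $\#\mathrm P_1$ consists of the $\#\mathrm P$ functions with unary input (Valiant, 1979). It contains, for instance, the number of Latin squares of order $n$. If all its members are computable in polynomial time, then $\mathrm E=\mathrm{NE}$ (Book, 1974). Sizes are always given in unary, and hardness refers to polynomial-time Turing reductions.

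**Proposition 3 (Hard Tilings (Kuang et al., 2025, Lem. 3.2))** *There is a finite set of tiles, with horizontal and vertical compatibility relations and distinguished tiles $T_1,\dots,T_4$, for which the following problem is $\#\mathrm P_1$-hard. Given $\nu,\mu\ge1$, count the compatible tilings of a square of side $\nu+\mu+2$ whose first row is $T_1T_2T_3^{\nu}T_4^{\mu}$.* □

Counting the $k$-cliques of a graph, with $k$ part of the input, is $\#\mathrm P$-hard. This follows from the hardness of counting independent sets (Provan and Ball, 1983).

## 3. Probabilities of Identification in Random Acyclic Graphs

In this section the DAG is drawn from $\mathrm{AG}(n,p)$, and $(X,Y)$ is a uniform pair of distinct vertices. By symmetry we may fix the pair. Put $\xi=p/(1-p)$ and $\eta=q/(1-q)$. A diagram with $d$ directed and $b$ bidirected edges has probability proportional to $\xi^d\eta^b$.

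### 3.1 Computing $P(\mathrm{BD})$, $P(\mathrm{Joint})$ and $P(\mathrm{1OH})$

**Theorem 1 (Three Tractable Strategies)** *For rational $p,q\in(0,1)$, the probabilities $P(\mathrm{BD})$, $P(\mathrm{Joint})$ and $P(\mathrm{1OH})$ in the model $\mathrm{AG}(n,p)+G(n,q)$ can be computed in polynomial time. The same holds for a given DAG in place of $\mathrm{AG}(n,p)$.* □

**Proof** For a given DAG we follow Plečko et al. Let $c_{j,h}$ be the probability that $j$ specified vertices of $G(j+h,q)$ all have paths to the set of the other $h$ vertices. Their Lem. 3 computes it in polynomial time.

Starting from $h$ sources, a specified $j$-subset of $a$ further vertices is exactly the set reached with probability
$$c_{j,h}(1-q)^{(j+h)(a-j)}.$$
Taking $h=1$ and summing over the subsets that avoid the targets in Prop. 2 gives the probabilities for BD and Joint. The same expression gives the law of $|K|$. Since $K$ does not depend on bidirected edges meeting $D$, a second sum with $h=|K|$ gives the probability for 1OH.

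These answers depend only on the sizes of the Boolean combinations of
$$\mathrm{an}(Y),\quad D,\quad \mathrm{de}(X),\quad \mathrm{ch}(X),\quad \mathrm{pa}(X).$$
It remains to find the joint law of those sizes under $\mathrm{AG}(n,p)$. We use signed labels, as in lifted inference (Van den Broeck et al., 2014; Malhotra et al., 2023).

Guess the five sets to be $A,D',E,C,P$, with $Y\in A\cap D'$, $X\in E$ and $X\notin D'\cup C\cup P$. By induction along a topological order, the guess is correct exactly when:

- each $v\ne Y$ is in $A$ if and only if it has a child in $A$;
- each $v\ne X,Y$ is in $D'$ if and only if it has a child in $D'$;
- each $v\neq X$ is in $E$ if and only if it has a parent in $E$;
- $v\in C$ if and only if $X\to v$, and $v\in P$ if and only if $v\to X$.

Each condition requires the edges of a certain kind at $v$ to form an empty set, or a non-empty set. Substitute $\mathbb 1[\text{non-empty}]=1-\mathbb 1[\text{empty}]$ and expand the product.

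In each resulting term, label a vertex by its five memberships, by which of its five edge sets are declared empty, and by whether it is $X$ or $Y$. There are boundedly many labels. The sign of the term depends only on the vector $\mathbf k$ of label counts. Whether an edge is allowed depends only on the labels $\alpha,\beta$ of its ends.

Set $\xi_{\alpha\beta}=\xi$ for allowed edges and $\xi_{\alpha\beta}=0$ otherwise. Inclusion–exclusion over sets of sources (Robinson, 1973) gives the total weight of the allowed DAGs:
$$W(\mathbf k)=\sum_{\mathbf 0\ne\mathbf j\le\mathbf k}(-1)^{|\mathbf j|+1}\prod_\alpha\binom{k_\alpha}{j_\alpha}\prod_{\alpha,\beta}(1+\xi_{\alpha\beta})^{j_\alpha(k_\beta-j_\beta)}\,W(\mathbf k-\mathbf j),\qquad W(\mathbf 0)=1.\tag{1}$$
There are polynomially many vectors $\mathbf k$. Summing $W(\mathbf k)$ with its sign and multinomial multiplicity gives the required law, up to normalization. The normalizer is the total weight $\mathcal D_n(\xi)$ of all DAGs, which is Eq. 1 with a single label. ■

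### 3.2 Hardness of $P(\mathrm{ID})$

Let $I(n,d,b)$ be the number of identifiable diagrams on $n$ vertices with $d$ directed and $b$ bidirected edges.

**Theorem 2 (Hardness for Random Acyclic Graphs)** *Computing $I(n,d,b)$ is $\#\mathrm P_1$-complete. It is polynomial-time equivalent to computing $P(\mathrm{ID})$ in the model $\mathrm{AG}(n,p)+G(n,q)$, given $n$ and rational $p,q\in(0,1)$.* □

The proof has three parts. We first use counting modulo primes to distinguish groups of vertices, although the model treats them all alike. We then make hedges detect triangles. Finally, we use triangles to enforce a grid. The lemmas below assume an oracle for $I$, and "can count" means "can count in polynomial time with this oracle".

Call a diagram *good* if it is identifiable and all its vertices are ancestors of $Y$. Suppose the vertices are partitioned into *blocks* $V_0=\{X,Y\},V_1,\dots,V_\kappa$, of which $V_1,\dots,V_\kappa$ may be empty. The *profile* of a diagram lists, for all $i\le j$, the numbers $d_{ij}$ and $b_{ij}$ of directed and bidirected edges between $V_i$ and $V_j$. It records neither directions nor the difference between $X$ and $Y$. Profiles of undirected graphs are defined in the same way.

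**Lemma 1 (Recovering Profiles)** *For fixed $\kappa$, we can count the good diagrams with given block sizes and a given profile.* □

**Proof** We first compute the generating polynomial $\mathcal G_n(\xi,\eta)$ of good diagrams. The oracle and Eq. 1 give the polynomial $\mathcal N_n$ of non-identifiable diagrams. Let $\mathcal N_n^*$ and $\mathcal D_n^*$ count the non-identifiable diagrams and the DAGs, respectively, in which all vertices are ancestors of $Y$.

Non-identifiability depends only on the subgraph on $\mathrm{an}(Y)$, and implies $X\in\mathrm{an}(Y)$. Classifying by this set gives
$$\mathcal N_n=\sum_{j=2}^n\binom{n-2}{j-2}\mathcal N_j^*\,\mathcal D_{n-j}\,(1+\xi)^{j(n-j)}(1+\eta)^{\binom n2-\binom j2},$$
$$\mathcal D_n=\sum_{j=1}^n\binom{n-1}{j-1}\mathcal D_j^*\,\mathcal D_{n-j}\,(1+\xi)^{j(n-j)}.$$
Both systems are triangular with unit diagonal. They determine $\mathcal G_n=\mathcal D_n^*(1+\eta)^{\binom n2}-\mathcal N_n^*$.

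Next we count fixed points of a group action modulo a prime. This is a classical source of congruences (Rota and Sagan, 1980), also used in modular counting (Faben and Jerrum, 2015).

Let the blocks have $N$ vertices in total, and take a prime $\ell>N^2$. Put $e_i=2^i-1$. Replace each vertex $v\in V_i$ by a class $K_v$ of $\ell^{e_i}$ vertices. The classes of $X$ and $Y$ are singletons. Let $n$ be the new number of vertices.

Let $\Gamma$ be the product of the cyclic groups that rotate the individual classes. It acts on the good diagrams on these $n$ vertices, preserving edge counts. Its order is a power of $\ell$, so only fixed diagrams contribute to $\mathcal G_n$ modulo $\ell$.

For $u\ne v$, the group is transitive on $K_u\times K_v$. In a fixed diagram, each kind of edge from $K_u$ to $K_v$ is therefore present for all pairs or for none. No class contains a directed edge, since the rotations of that edge would contain a directed cycle. Thus a fixed diagram consists of a quotient diagram on the original $N$ vertices, together with a rotation-invariant bidirected graph inside each class.

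Such a diagram is good if and only if its quotient is good. The condition on ancestors clearly transfers. A hedge projects to a hedge of the quotient, because the class of $X$ is a singleton. A hedge of the quotient lifts to any fixed set of class representatives.

The graphs inside the classes are therefore unrestricted. By the same fixed-point argument, their generating polynomial is congruent to $(1+\eta)^c$, where $c=\sum_v\binom{|K_v|}2$. Hence, in $\mathbb F_\ell[\xi,\eta]$,
$$\frac{\mathcal G_n(\xi,\eta)}{(1+\eta)^c}=\sum_{\text{good quotients}}\xi^{\sum_{i\le j}d_{ij}\ell^{e_i+e_j}}\;\eta^{\sum_{i\le j}b_{ij}\ell^{e_i+e_j}}.\tag{2}$$
The sums $e_i+e_j$ with $i\le j$ are distinct, and all profile entries are below $\ell$. The profile can thus be read from the base-$\ell$ digits of the exponents. So Eq. 2 gives the desired count modulo $\ell$.

That count is at most $6^{\binom N2}$. The first $N^2$ primes above $N^2$ determine it by the Chinese remainder theorem. These primes are polynomially bounded, and so is $n\le N\ell^{2^\kappa}$. ■

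The next lemma adapts a device from model counting (Van den Broeck et al., 2014; Kuželka, 2021).

**Lemma 2 (Imposing Degree Conditions)** *Consider a class of graphs or diagrams that is invariant under permutations within blocks, with $X,Y$ held fixed. Suppose we can count it by profile for every refinement into a bounded number of blocks. Then we can also count it by profile subject to a fixed number of conditions of the form "each vertex of $A$ has exactly one edge of a given kind to $B$". Here $A,B$ are disjoint unions of blocks not containing $X,Y$, and directions are ignored.* □

**Proof** Restrict to profiles with $|A|$ such edges between $A$ and $B$. It then suffices to require at least one edge at each vertex of $A$. For each condition, apply inclusion–exclusion over the vertices declared to have no such edge.

Split the blocks according to these declarations. Each term is a sum of polynomially many counts with refined profiles. By symmetry it depends only on the sizes of the refined blocks. There are polynomially many size vectors, and their multiplicities are multinomial coefficients. ■

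We now assemble many copies of Ex. 1. Profiles do not control directions, so the construction has to force them.

**Lemma 3 (Detecting Triangles)** *Let disjoint sets $U,Z,M$, with $M\ne\emptyset$, be divided into a bounded number of blocks. We can count, by profile, the triangle-free tripartite graphs with parts $U,Z,M$.* □

**Proof** Add $X,Y$ and three singleton blocks $a,r,t$. For each block $U_i$ of $U$, add a block $U_i'$ of the same size, and let $U'$ be their union. Fix $M'\subseteq M$.

Ignoring directions, prescribe the following directed edges and no others:

- the edges $ar$ and $rt$, and exactly one edge between $t$ and $\{X,Y\}$;
- all edges between $t$ and $U\cup Z$;
- a perfect matching between $U_i$ and $U_i'$ for each $i$, with $u'$ denoting the partner of $u$;
- all edges between $M$ and $\{X,Y\}$, and all edges between $M'$ and $r$.

Prescribe the following bidirected edges and no others:

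- exactly one edge between $t$ and $\{X,Y\}$;
- all edges between $t$ and $U'\cup\{a\}$, and all edges between $a$ and $M$;
- edges between $M$ and $U$, between $M$ and $Z$, and between $U'$ and $Z$, in the numbers given by the target profile, with $U_i'$ standing for $U_i$ in the last case.

By Lems. 1 and 2, we can count the good diagrams of this form.

*Step 1: placing the edge at $t$.* If $t\leftrightarrow Y$, then $X$ has no sibling and there is no hedge. The number of these good diagrams is the number of possible directed parts times a product of binomial coefficients. The first factor is obtained by repeating the count with no bidirected edges. We subtract this case and assume $t\leftrightarrow X$.

*Step 2: forcing directions.* In a good diagram $Y$ is a sink, so $M\subseteq D$. Also, $X$ has a child, and every child of $X$ is in $D$. The vertex $t$ is not a child of $X$, since $\{t\}\subset\{t,X\}$ would be a hedge. So $X$ has a child $c\in M$.

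Suppose $a\in D$, and put $F_1=\{c,a,t,X\}$. If $t\to Y$, there is a hedge with $F_0=\{c,a,t\}$. If $t\to X$, there is one with $F_0=\{c,a\}$. Hence $a\notin D$.

Every vertex other than $Y$ needs a child, so $a\to r$ and $r\notin D$. Thus $r$ has no child in $M$. It follows that $r\to t$, that $t\notin D$, and that $t\to X$. The need for a child also forces $z\to t$ for $z\in Z$, and $u'\to u\to t$ for $u\in U$. In particular, $D=M\cup\{Y\}$.

*Step 3: making $M$ the children of $X$.* For $s\in M'$ we have $s\to r\to t\to X$, so acyclicity forces $s\to X$. Deleting the edges $s\to r$ changes neither $D$ nor the hedges, because $r$ has no sibling. Conversely, a parent $s\in M$ of $X$ is a source, so adding $s\to r$ preserves acyclicity.

The count for $M'$ therefore equals the number of good diagrams with no edge between $M$ and $r$ in which all of $M'$ are parents of $X$. Sum these counts over $M'$ with signs $(-1)^{|M'|}$, grouping the sets $M'$ by their sizes within blocks. This leaves exactly the good diagrams with $X\to s$ for all $s\in M$.

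*Step 4: hedges are triangles.* Consider a diagram with these directions. Its bidirected edges define a tripartite graph on $U\cup Z\cup M$, where $uz$ is an edge if $u'\leftrightarrow z$. A triangle $s,u,z$ gives the hedge $\{s\}\subset\{s,u,z,u',t,X\}$ of Ex. 1.

Conversely, let $F_0\subset F_1$ be a hedge. There are no bidirected edges inside $D$, and $Y$ has no sibling. So $F_0=\{s\}$ for some $s\in M$. The set $F_1$ contains no other vertex of $M$, as none is an ancestor of $s$. It does not contain $r$, and hence does not contain $a$.

Take a bidirected path from $s$ to $X$ inside $F_1$. Its second vertex is not in $U$, because vertices of $U$ have siblings only in $M$. The path therefore begins $s\leftrightarrow z\leftrightarrow u'$ with $z\in Z$. The only child $u$ of $u'$ must lie in $F_1$. It needs a sibling in $F_1$, which can only be $s$. Thus $s,u,z$ is a triangle.

Each triangle-free graph has now been counted $\prod_i|U_i|!$ times, once for each choice of matchings. ■

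**Lemma 4 (Counting Tilings)** *We can count the tilings of Prop. 3.* □

**Proof** *Step 1: marked tiles.* Allow each tile to carry the mark *left*, and allow $T_i$ to carry the mark *top-$i$*. A tile has at most one top mark, and a top-marked tile is marked left exactly when its mark is top-1. We call that marked tile the *corner*. Impose two rules.

- Horizontal neighbours are both top-marked or both not. Successive top indices must be $12,23,33,34,44$ or $41$. The underlying tiles must be compatible unless the second is marked left.
- Vertical neighbours are both marked left or both not. The underlying tiles must be compatible unless the lower one is top-marked.

For a vector $\mathbf k=(k_T)$, fix a set of $k=\sum_Tk_T$ cells, of which $k_T$ carry the marked tile $T$. Let $f(\mathbf k)$ count the pairs of commuting permutations $\rho$ ("right") and $\delta$ ("down") of these cells that obey the rules.

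*Step 2: computing $f$.* The cases $k\le1$ are immediate, so let $k\ge2$. Take sixteen copies $S_{ij}$ of the cells, indexed by $i,j\in\mathbb Z_4$, and divide each copy into blocks by marked tile. Let $U$ be the union of the copies with $i+j$ even, and $Z$ the union of the others.

Consider graphs $H$ consisting of a perfect matching from each $S_{ij}$ to $S_{i+1,j}$ and another from each $S_{ij}$ to $S_{i,j+1}$. Edges along which an index passes from $3$ to $0$ must obey the corresponding rule. All other edges must join equal marked tiles.

The index set $\mathbb Z_4^2$ has sixteen unit squares $\sigma$. Let $c_\sigma\le k$ be the number of four-cycles of $H$ on the four copies in $\sigma$. We count the ways to choose one vertex from each of these copies with no edge between the chosen vertices. Requiring $j\le3$ specified edges leaves $k^{4-j}$ choices, and requiring all four leaves $c_\sigma$. By inclusion–exclusion, the count is
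$$k^4-4k^3+6k^2-4k+c_\sigma=(k-1)^4-1+c_\sigma.$$

For each $\sigma$, put a block of $m$ vertices into $M$. Require each of them to have exactly one neighbour in each of the four copies in $\sigma$, and no other neighbours. By Lems. 2 and 3 we can count the triangle-free graphs of this form. Their number is
$$\sum_H\lambda(H)^m,\qquad \lambda(H)=\prod_\sigma\big((k-1)^4-1+c_\sigma\big)\in\{0,\dots,k^{64}\}.$$
Taking $m=1,\dots,k^{64}$ and solving a Vandermonde system gives the number of graphs $H$ with each positive value of $\lambda$. In particular, we obtain the number with $c_\sigma=k$ for all $\sigma$, since only these attain $((k-1)^4-1+k)^{16}$.

This condition says that the permutations $\hat\rho,\hat\delta$ defined by the matchings commute. Such a pair is specified by two freely chosen pieces of data:

- the restrictions of $\hat\rho^4,\hat\delta^4$ to $S_{00}$, which form a pair counted by $f$;
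- the fifteen tile-preserving bijections $\hat\rho^i\hat\delta^j:S_{00}\to S_{ij}$, for $0\le i,j\le3$ and $(i,j)\ne(0,0)$.

Dividing by $(\prod_Tk_T!)^{15}$ therefore gives $f(\mathbf k)$.

*Step 3: extracting a square.* Let $\mathbf k$ have exactly one corner cell $o$, and let $g(\mathbf k)$ count the pairs in $f(\mathbf k)$ that act transitively. Classifying by the orbit of $o$ gives
$$f(\mathbf k)=\sum_{\mathbf j}\prod_T\binom{k_T}{j_T}\,g(\mathbf j)\,f(\mathbf k-\mathbf j),$$
where $\mathbf j\le\mathbf k$ ranges over vectors with one corner. This determines $g$ recursively.

Take a transitive pair. The map $\rho$ preserves being top-marked, and $\delta$ preserves being marked left. So $\rho^i\delta^jo$ is top-marked exactly when $\delta^jo$ is the corner. Likewise, it is marked left exactly when $\rho^io$ is the corner. In particular, $\rho^i\delta^jo=o$ if and only if $\rho^io=\delta^jo=o$.

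The cells thus form a rectangular torus with one top row and one left column. Cutting along them gives a tiled rectangle. Conversely, each such rectangle with tile counts $\mathbf k$ arises from exactly $\prod_Tk_T!$ pairs.

The required number of tilings is therefore $\sum_{\mathbf k}g(\mathbf k)/\prod_Tk_T!$. The sum runs over the polynomially many vectors with one corner, $\nu$ cells marked top-3, $\mu$ cells marked top-4, and $(\nu+\mu+2)^2$ cells in total. ■

**Proof [Thm. 2]** Identifiability is decidable in polynomial time, so $I$ is in $\#\mathrm P_1$ once the triple $(n,d,b)$ is encoded in unary. Hardness follows from Lem. 4 and Prop. 3. Finally,
$$P(\mathrm{ID})\,\mathcal D_n(\xi)\,(1+\eta)^{\binom n2}=\sum_{d,b}I(n,d,b)\,\xi^d\eta^b.$$
This computes $P(\mathrm{ID})$ from $I$. Conversely, the values at $\xi,\eta\in\{1,\dots,n^2\}$ determine all the coefficients by interpolation. ■

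**Corollary 1 (Hardness of Coverage)** *Unless $\mathrm E=\mathrm{NE}$, none of $P(\mathrm{ID})$, $P(\mathrm{BD})/P(\mathrm{ID})$ and $P(\mathrm{Joint})/P(\mathrm{ID})$ can be computed exactly in polynomial time from $n,p,q$ in the model $\mathrm{AG}(n,p)+G(n,q)$.* □

**Proof** The two numerators are positive and computable by Thm. 1, so either ratio determines $P(\mathrm{ID})$. Apply Thm. 2. ■

## 4. Further Models: A Given Directed Graph

The calculations of Plečko et al. first average over the confounding, with the DAG held fixed. We show that this step alone is hard for complete identification, at every fixed rational confounding rate in $(0,1)$.

**Theorem 3 (Hardness for a Given DAG)** *Fix a rational $q\in(0,1)$. Given a DAG with vertices $X,Y$, computing $P(\mathrm{ID})$ under $G(n,q)$ confounding is $\#\mathrm P$-hard. This holds even if $X$ is the only parent of $Y$, and every other vertex is a parent or grandparent of $X$.* □

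At $q=1/2$, the problem is to count the bidirected graphs that keep the effect identifiable. The proof builds a DAG for which one block of digits of $P(\mathrm{ID})$ records the number of cliques in a given graph.

**Construction.** Let $H=(V,E)$ have $h$ vertices, and suppose we want to count its $k$-cliques. We may assume $3\le k\le h$ and $|E|\ge\binom k2$. By adding isolated vertices, we may also assume that $h$ is large in terms of $q$. Implicit constants below depend only on $q$. Put
$$\theta=1-q,\qquad \tau=h^4,\qquad m=\tau\big((k+1)|E|+1\big).$$

The DAG has the edge $X\to Y$. The parents of $X$ are the vertices of $V$ and of a further set $R$ of size $m$. For each $e\in E$, there is a set $Q_e$ of $\tau$ vertices whose children are the two ends of $e$. There are no other directed edges, and $n=2+h+m+\tau|E|=O(h^7)$.

Here $D=\{Y\}$. A hedge thus amounts to a connected set $F\supseteq\{X,Y\}$ that contains an end of $e$ whenever it meets $Q_e$. Let $B$ denote the random bidirected graph.

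**Definition 1 (Certificate)** *For non-empty vertex sets $I_1,\dots,I_r$, write $I_{<j}=I_1\cup\dots\cup I_{j-1}$. Let $L_j$ be the set of vertices outside $I_{<j}$ and outside every $Q_e$ with $e\subseteq I_{<j}$. A certificate is such a sequence, together with a set $C_0$ of pairs inside $I_r$, satisfying:*

1. *$I_j\subseteq L_j$, and $I_j$ meets $\{X,Y\}$ exactly when $j=r$;*
2. *for $j<r$, the set $I_{<j+1}$ spans more edges of $H$ than $I_{<j}$;*
3. *the complete bidirected graph on $I_r$ minus $C_0$ has no hedge, and $C_0=\emptyset$ unless $X,Y\in I_r$.*

*Its support is $\bigcup_jI_j$. Its forbidden pairs are those in $C_0$ and those between $I_j$ and $L_j\setminus I_j$ for each $j$. It holds if $B$ contains no forbidden pair.* □

A certificate that holds excludes every hedge $F$. Indeed, if $F\subseteq L_j$, then connectivity puts $F$ either inside $I_j$ or outside it. For $j<r$ it lies outside, and so $F\subseteq L_{j+1}$. For $j=r$ it lies inside, contrary to condition 3.

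For a vertex set $I$, let $\varphi(I)$ indicate that some certificate with support contained in $I$ holds. Put $\psi(I)=\sum_{I'\subseteq I}(-1)^{|I\setminus I'|}\varphi(I')$. Then $|\psi(I)|\le2^{|I|}$. By inclusion–exclusion,
$$\psi(I)=\sum_{\mathcal S}(-1)^{|\mathcal S|+1}\,\mathbb 1[\text{all certificates in }\mathcal S\text{ hold}],\tag{3}$$
where $\mathcal S$ runs over the non-empty families of certificates whose supports have union $I$.

**Lemma 5 (Small Certificates Suffice)** *We have*
$$\Big|P(\mathrm{ID})-\sum_{|I|\le k+1}\mathbb E\,\psi(I)\Big|\le2^{O(h^2)}\theta^{(k+2)m}.$$ □

**Proof** Let $R_0$ be a largest component of $B[R]$. Let $J$ consist of the vertices outside $R_0$ with no sibling in $R_0$. Note that $R\setminus R_0\subseteq J$.

Suppose the diagram is identifiable. Successively let $I_j$ be the part of $L_j$ outside the component of $R_0$ in $B[L_j]$, so that $I_j\subseteq J$. Stop when $I_j$ meets $\{X,Y\}$. If it contains both, take $C_0$ to be its non-edges.

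Every earlier step spans a new edge of $H$, since otherwise $L_j\setminus I_j$ would be a hedge. The process therefore stops, and produces a certificate that holds. Thus $\mathbb 1[\mathrm{ID}]=\varphi(J)$.

Now suppose $|J|\le k+1$, so that $|R_0|>k+1$. If a certificate with support $I$ holds, there is no edge between $I$ and $R\setminus I$. When $|I|\le k+1$, the connected set $R_0$ must then avoid $I$, and hence $I\subseteq J$. By Eq. 3,
$$\sum_{|I|\le k+1}\psi(I)=\sum_{I\subseteq J}\psi(I)=\varphi(J)=\mathbb 1[\mathrm{ID}].$$
For any $B$, the sum on the left is at most $2^{O(h^2)}$ in absolute value. It remains to bound the probability that $|J|\ge k+2$.

In that event, there is a set $I$ with $k+2\le|I|\le m/2$ and no edge to $R\setminus I$:

- If $|R\setminus R_0|\le k+2$, extend $R\setminus R_0$ to a $(k+2)$-subset of $J$.
- Otherwise, split the components of $B[R]$ into two groups with at least $k+2$ vertices each, and take the smaller group. One group can be $R_0$ if $|R_0|\ge k+2$. If not, all components are small and a greedy choice works.

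Such a set of size $s$ exists with probability at most $n^s\theta^{s(m-s)}$. For $s<3(k+2)$, this is at most $2^{O(h^2)}\theta^{(k+2)m}$. For larger $s$, it is at most $(n\theta^{m/2})^s\le\theta^{ms/3}\le\theta^{(k+2)m}$. Summing over $s$ completes the proof. ■

For $|I|\le k+1$, divide the pairs meeting $I$ into *bundles*. Each $v\in I$ has an $R$-bundle, consisting of its pairs with $R\setminus I$. For each $e\in E$ it has a $Q$-bundle $(v,e)$, consisting of its pairs with $Q_e\setminus I$. Every remaining pair meeting $I$ is a bundle by itself.

The forbidden pairs of a certificate supported in $I$ form a union of bundles. So $\psi(I)$ has a unique multilinear expansion in the indicators that the bundles contain no edge of $B$. By Eq. 3, every monomial in this expansion includes all $|I|$ of the $R$-bundles. Define its *level* as
$$j=|I|\,m/\tau+(\text{its number of }Q\text{-bundles}).$$
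The second term is below $m/\tau$. Hence the level determines both terms, and $j<(k+2)m/\tau$. Define $\gamma_j$ so that $\gamma_j\theta^{j\tau}$ is the total contribution of level $j$ to $\sum_{|I|\le k+1}\mathbb E\,\psi(I)$.

**Lemma 6 (Recovering $\gamma_j$)** *All the numbers $\gamma_j$ can be computed from $P(\mathrm{ID})$ in polynomial time.* □

**Proof** A monomial of level $j$ involves $j\tau+c$ pairs, where $|c|\le L:=(k+1)(h+k+3)$. Its expectation is $\theta^{j\tau+c}$.

There are $O(h^3)$ bundles. So the coefficients of $\psi(I)$ are integers whose absolute values sum to $2^{O(h^3)}$, and this bound survives summation over $I$. Writing $\theta=\alpha/\beta$ with positive integers $\alpha,\beta$, we obtain
$$\gamma_j\in(\alpha\beta)^{-L}\mathbb Z,\qquad|\gamma_j|\le2^{O(h^3)}.$$

Suppose $\gamma_0,\dots,\gamma_{j-1}$ are known. By Lem. 5,
$$\Big|\theta^{-j\tau}\Big(P(\mathrm{ID})-\sum_{i<j}\gamma_i\theta^{i\tau}\Big)-\gamma_j\Big|\le2^{O(h^3)}\theta^{\tau}<\tfrac12(\alpha\beta)^{-L},$$
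since $\tau=h^4$ and $h$ is large. Rounding to the nearest multiple of $(\alpha\beta)^{-L}$ gives $\gamma_j$. ■

**Proof [Thm. 3]** Consider the level
$$j^*=(k+1)\big(m/\tau+|E|\big)-\binom{k+1}3.$$
A family $\mathcal S$ in Eq. 3 contributes to this level exactly when $|I|=k+1$ and its forbidden pairs omit exactly $\binom{k+1}3$ of the $Q$-bundles.

List the certificates of $\mathcal S$, and list the vertices of each in the order of its steps. Keeping first occurrences gives an ordering $v_1,\dots,v_{k+1}$ of $I$.

If the bundle $(v_i,e)$ is omitted, then every certificate containing $v_i$ has both ends of $e$ in strictly earlier steps. In particular, $e\subseteq\{v_1,\dots,v_{i-1}\}$. The number of omitted $Q$-bundles is therefore at most
$$\sum_{i=1}^{k+1}\binom{i-1}2=\binom{k+1}3.$$

Suppose equality holds. Then $v_1,\dots,v_k$ is a clique of $H$. Moreover, for $i\ge3$, every certificate containing $v_i$ has all of $v_1,\dots,v_{i-1}$ in strictly earlier steps. Each certificate contains $X$ or $Y$, which must be $v_{k+1}$. By condition 2 of Def. 1, $v_1$ and $v_2$ share a step. Thus $\mathcal S$ consists of the single certificate
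$$\{v_1,v_2\},\ \{v_3\},\ \dots,\ \{v_k\},\ \{v_{k+1}\},\qquad v_{k+1}\in\{X,Y\}.$$

Conversely, each $k$-clique gives $2\cdot k!/2=k!$ such certificates, each appearing with sign $+1$. Such a certificate forbids all pairs meeting $I$, except $v_1v_2$ and the pairs in the omitted bundles. The number of forbidden pairs is
$$(k+1)(n-1)-\binom{k+1}2-1-\tau\binom{k+1}3=j^*\tau+c^*,$$
where $c^*=(k+1)(h+1)-\binom{k+1}2-1$. Therefore
$$\gamma_{j^*}=k!\;\theta^{c^*}\cdot\#\{k\text{-cliques of }H\}.$$
By Lem. 6, a single value of $P(\mathrm{ID})$ gives the number of $k$-cliques. ■

**Corollary 2 (Hedges through Grandparents)** *Consider a test that rejects only non-identifiable diagrams, and rejects whenever some hedge consists of $Y$, $X$, and parents or grandparents of $X$. For every fixed rational $q\in(0,1)$, computing its success probability on a given DAG under $G(n,q)$ confounding is $\#\mathrm P$-hard.* □

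**Proof** On the DAGs of Thm. 3, the test coincides with complete identification. ■

## 5. Discussion & Conclusion

All four strategies can be checked quickly on a single diagram. In the two models above, they separate when we ask how often they succeed. For three of them, the conditional probability depends on the DAG only through a few set sizes. For complete identification, it depends on enough of the DAG to encode a clique count.

**On Improving the Upper Bound.** First-order hedges use parents of $X$, and it is natural to tighten the bound by moving to grandparents. Cor. 2 shows that, for a given DAG, detecting all such hedges already makes the exact probability hard. The grandparents are essential to the construction. If the sets $Q_e$ are removed, a hedge exists exactly when a bidirected path joins $X$ to $Y$, and $P(\mathrm{ID})=P(\mathrm{Joint})$.

**On the Remaining Cases.** Thm. 2 varies both $p$ and $q$, so it leaves open the uniform DAG model taken by itself. Lem. 1 needs invariance under relabelling, which $\overrightarrow G(n,p)$ lacks, so that model also remains open. Finally, the reduction in Thm. 2 has a very large constant degree. It is evidence against a general polynomial-time formula, and says little about computations on small diagrams.
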